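\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{mythm}[mydef]{Theorem}

\newcommand{\states}{\textup{States}}
\newcommand{\agt}{\textup{Agt}}
\newcommand{\act}{\textup{Act}}
\newcommand{\mov}{\textup{Mov}}
\newcommand{\tab}{\textup{Tab}}
\newcommand{\post}{\textup{Post}}
\newcommand{\st}{\textup{st}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\out}{\textup{out}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{\mathbf{X}}
\newcommand{\alw}{\mathbf{G}}
\newcommand{\evt}{\mathbf{F}}
\newcommand{\unt}{\mathbin{\mathbf{U}}}

\title{The smallest undecidable games for alternating-time temporal logic with finite-memory strategies}
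\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incomplete information games with three players, model-checking $ATL$ and $ATL^*$ is undecidable for finite-memory strategies as well as for perfect recall. We determine exactly how many states this takes. We use deterministic strategies and the subjective semantics, and we do not bound the number of actions. For both types of memory we show that $ATL$ model-checking on games with at most $n$ players and $m$ states is undecidable if and only if $n\ge3$ and $m\ge5$, or $n\ge4$ and $m\ge4$. For $ATL^*$ it is undecidable if and only if $n\ge3$ and $m\ge3$. In particular, the formula $\coal{\{1,2\}}\alw\neg p$ is undecidable with three players and five states. All lower bounds hold for games in which no observation set has more than two states. We also find the exact values of $n$ and $m$ for which finite memory is weaker than perfect recall.
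\end{abstract}

\section{Introduction}

The logics $ATL$ and $ATL^*$ \cite{AHK02} describe what coalitions can enforce in a game. Under incomplete information their model-checking problem is decidable for memoryless strategies \cite{Sch04} and undecidable for perfect recall \cite{DT11}. Vester \cite{Ves13} studied the cases in between. He showed that a given bound on the memory preserves decidability, but that allowing all finite-memory strategies does not, already for three players and the formula $\coal{\{1,2\}}\alw\neg p$. His reduction stores the symbols of a Turing machine in the states of the game, so the players become uncertain about more and more states as the machine grows. One could therefore hope to handle games with few states, or games where every player knows the state up to a few alternatives.

We show that this hope fails almost immediately, and we find the exact point where it fails. Vester's formula is undecidable on three-player games with five states, one of which is a sink, even though no player is ever unsure between more than two states. With four states every formula $\coal{A}\alw\neg p$ is decidable, whatever the number of players. Reachability, however, is undecidable with four states and four players. Together with matching algorithms and a three-state game for $ATL^*$, this settles decidability for every pair of bounds on the numbers of players and states (Theorem~\ref{thm:mc}). We obtain a similar classification for the need of infinite memory (Theorem~\ref{thm:exp}). The results concern the semantics of \cite{Ves13}, recalled in Section~\ref{sec:sem}, and the number of actions is unbounded. A game with five states has no room for a tape symbol or a control state. We therefore encode a whole machine configuration in the shape of a single cycle of indistinguishable histories, and use the actions to measure and reshape this cycle.

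The undecidability of team games goes back to \cite{PR79,PR90}, and the proof in \cite{Ves13} builds on \cite{BK10}. Later work simplifies the specification \cite{Sche14}, gives each player only two observations \cite{DT11}, or leaves only one decision per play \cite{BB15}. In these reductions the state space or the specification grows with the instance. The closest precedent we know for placing the instance in the actions alone is the undecidability of wait-free tasks \cite{GK99}. It concerns three cooperating processes and does not study the size of the game. Spreading a configuration along a chain of indistinguishable histories is an idea of \cite{DT11}, and our positions are the epistemic models up to homomorphism of \cite{BKP11}. Decidability under ordered information is known \cite{PR90,KV01,BMM17,BMB18}. Our main algorithm treats a case where the information is not ordered.

\section{Concurrent game structures}

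\begin{mydef}
A concurrent game model with incomplete information (iCGM) is a tuple
$$\mathcal M=(\states,\agt,\act,\mov,\tab,(\sim_a)_{a\in\agt},\pi).$$
Here $\states$, $\agt=\{1,\dots,n\}$ and $\act$ are finite non-empty sets of states, players and actions. The non-empty set $\mov(s,a)$ contains the legal actions of $a$ in $s$. The function $\tab$ assigns a successor state to each state and each legal tuple of actions, and $\pi$ labels states with sets of propositions. Each $\sim_a$ is an equivalence relation on states such that $s\sim_a s'$ implies $\mov(s,a)=\mov(s',a)$.
\end{mydef}

The classes $[s]_a$ of $\sim_a$ are the observation sets of $a$. For a coalition $A$ and a tuple $\alpha\in\act^A$ that is legal in $s$, let $\post(s,\alpha)$ be the set of states that can follow $s$ when $A$ plays $\alpha$. An \emph{$(n,m)$-model} is an iCGM with at most $n$ players and at most $m$ states.

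\section{$ATL/ATL^*$ with finite-memory and perfect recall semantics}
\label{sec:sem}

A strategy of player $a$ maps each non-empty finite sequence of observation sets of $a$ to an action that is legal in the last set. It has finite memory if a deterministic finite-state transducer computes it. An outcome of a profile $(\sigma_a)_{a\in A}$ is an infinite sequence of states that can arise when each $a\in A$ applies $\sigma_a$ to what he has observed along the sequence.

$ATL^*$ extends $LTL$ with state formulas $\coal{A}\varphi$. $ATL$ is built from propositions by Boolean connectives and the operators $\coal{A}\nxt\varphi$, $\coal{A}\alw\varphi$ and $\coal{A}(\varphi\unt\psi)$. As in \cite{Sch04,Ves13}, the semantics is subjective. We have $\mathcal M,s\models_{iR}\coal{A}\varphi$ if $A$ has a profile such that $\varphi$ holds on all outcomes from all states of
$$I_A(s)=\bigcup_{a\in A}[s]_a .$$
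The relation $\models_{iF}$ is defined in the same way with finite-memory strategies. The empty coalition acts as the universal path quantifier, which is decidable and does not involve memory, so we assume $A\ne\emptyset$.

Formulas can be evaluated from the inside out, replacing each innermost subformula $\coal{A}\varphi$ by a fresh proposition. This changes only the labelling. To prove that model-checking is decidable, or that the two semantics agree, it therefore suffices to consider formulas with a single strategy quantifier, placed outermost.

\section{Positions and decisions}

Fix a model, a coalition $A$ and one of the objectives $\alw p$ and $p\unt q$. For $\alw p$, the states satisfying $p$ are \emph{live} and the others are \emph{bad}. For $p\unt q$, the states satisfying $q$ are \emph{goals}, those satisfying $p\wedge\neg q$ are live, and the rest are bad. Let $L$ be the set of live states. The next definition and lemma adapt the epistemic unfolding of \cite{BKP11}.

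\begin{mydef}
A \emph{position} $H$ is a finite set of worlds with a map $\st:H\to L$ and equivalence relations $(\approx_a)_{a\in A}$ such that $w\approx_a w'$ implies $\st(w)\sim_a\st(w')$.

A \emph{decision} on $H$ assigns to each world $w$ a tuple $f(w)\in\act^A$ that is legal in $\st(w)$, such that $f(w)_a=f(w')_a$ whenever $w\approx_a w'$. It is \emph{safe} if no set $\post(\st(w),f(w))$ contains a bad state.

The \emph{successor} $Hf$ has the worlds $(w,s)$ with $s\in L\cap\post(\st(w),f(w))$. We put $\st(w,s)=s$, and $(w,s)\approx_a(w',s')$ if $w\approx_a w'$ and $s\sim_a s'$.
\end{mydef}

A homomorphism between positions is a map that preserves $\st$ and every $\approx_a$. We write $H\to H'$ if there is one, and call $H$ and $H'$ equivalent if also $H'\to H$. For $I\subseteq L$, the position $H_I$ has the states in $I$ as worlds and the relations $\sim_a$. Every position maps to $H_L$. The rank $\rk(H)\in\mathbb N\cup\{\infty\}$ is the least number of consecutive safe decisions that turn $H$ into the empty position.

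If $I_A(s)$ contains a bad state, then $A$ cannot enforce the objective from $s$. Otherwise we call $H_{I_A(s)\cap L}$ the \emph{start position}.

\begin{mylem}
\label{lem:pos}
Let $H_0$ be the start position for $s$.
\begin{enumerate}
\item If $H\to H'$ and $f'$ is a safe decision on $H'$, then $H$ has a safe decision $f$ with $Hf\to H'f'$. In particular, $\rk(H)\le\rk(H')$.
\item $\coal{A}\alw p$ holds in $s$ under $\models_{iR}$ if and only if there is an infinite sequence of consecutive safe decisions from $H_0$.
\item Under either semantics, $\coal{A}(p\unt q)$ holds in $s$ if and only if $\rk(H_0)<\infty$.
\item Let the objective be $\alw p$. Suppose that finitely many positions $P_i$ have safe decisions $f_i$ such that $H_0$ and every $P_if_i$ map to some $P_j$. Then $\coal{A}\alw p$ holds in $s$ under $\models_{iF}$.
\end{enumerate}
\end{mylem}

\begin{proof}
(1) For a homomorphism $h$, take $f=f'\circ h$ and map $(w,s')$ to $(h(w),s')$.

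(2, 3) Given a profile, consider the prefixes of its outcomes from $I_A(s)$ that have $t$ steps and contain only live states. They form a position $H_t$, where $\approx_a$ relates prefixes that give $a$ the same observations. The profile induces a decision $f_t$ on $H_t$, and $H_{t+1}=H_tf_t$. Conversely, every sequence of decisions extends to a profile. All $f_t$ are safe exactly when no outcome reaches a bad state through live states only. This proves (2). By K\"onig's lemma, all outcomes leave $L$ exactly when some $H_t$ is empty. In that case only the first $t$ observations matter, so finite memory suffices. This proves (3).

(4) Let $P$ be the disjoint union of the $P_i$ and let $f$ be the combined decision. Fix homomorphisms $h_0:H_0\to P$ and $h:Pf\to P$. Player $a$ stores an $\approx_a$-class of $P$ and plays the action that $f$ gives him there. On his first observation $O$ he stores the class containing $h_0(O\cap H_0)$. When he holds a class $C$ and observes $O$, he stores the class containing all $h(w,s')$ with $w\in C$ and $s'\in O$. These worlds lie in one class because $h$ is a homomorphism. If there are none, he continues arbitrarily. By induction, at each point of an outcome some world of $P$ carries the current state and lies in all the stored classes. Since $f$ is safe, the next state is live.
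\end{proof}

\section{Expressiveness}
\label{sec:exp}

We first ask how large a game must be before infinite memory can help.

\begin{mythm}
\label{thm:exp}
On $(n,m)$-models, $\models_{iF}$ and $\models_{iR}$ differ for $ATL$ if and only if $n\ge3$ and $m\ge5$. They differ for $ATL^*$ if and only if $n\ge3$ and $m\ge3$.
\end{mythm}

This section proves that the semantics agree in all other cases, and it also provides our algorithms. The differences are established in Section~\ref{sec:inf}.

\subsection{Ordered information and the grand coalition}

\begin{myprop}
\label{prop:easy}
Let $\varphi$ be an $LTL$ formula. Suppose that the relations $\sim_a$ with $a\in A$ are linearly ordered by inclusion, or that $A=\agt$. Then the two semantics agree on $\coal{A}\varphi$, and its truth is decidable.
\end{myprop}

\begin{proof}
For the first case we use a result of \cite{PR90,KV01} in the form of \cite[Theorem~2]{BMB18}. Suppose that a team plays against nature on a finite graph with an $\omega$-regular objective, and that its observations are linearly ordered. Then it is decidable whether the team can win, and if it can, it wins with finite-state strategies. We let nature play for $\agt\setminus A$, replace illegal actions by fixed legal ones, and add an initial state from which nature moves to any state of $I_A(s)$.

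Now let $A=\agt$ and $I=I_A(s)$. A profile has exactly one outcome from each $i\in I$. Consider the finite graph whose nodes consist of states $(s_i)_{i\in I}$ and equivalence relations $(\approx_a)_{a\in A}$ on $I$. The initial node has $s_i=i$ and the relations $\sim_a$. An edge chooses legal tuples $(\alpha^i)_{i\in I}$ with $\alpha^i_a=\alpha^j_a$ whenever $i\approx_a j$. It replaces $s_i$ by $\tab(s_i,\alpha^i)$, and it keeps $i\approx_a j$ only if the two new states are related by $\sim_a$.

A winning profile exists exactly when some infinite path satisfies $\varphi$ in every coordinate $i$. This condition is $\omega$-regular, so it is decidable whether such a path exists, and if one does, then an ultimately periodic one does \cite{Tho97}. To follow it, player $a$ stores his place on this path and his $\approx_a$-class. The next observation determines his next class.
\end{proof}

\subsection{Three live states}

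Call $A$ \emph{triangular} if $|L|=3$ and each of the three partitions of $L$ into a pair and a singleton is induced by some player of $A$.

\begin{myprop}
\label{prop:three}
Suppose that $|L|\le3$. Then the two semantics agree on $\coal{A}\alw p$, and its truth is decidable. If $A$ is not triangular, then the truth of $\coal{A}(p\unt q)$ is decidable too.
\end{myprop}

\begin{proof}
We may assume that $I_A(s)$ contains no bad state. If $H_L$ has a safe decision, then $\alw p$ is enforced with finite memory by Lemma~\ref{lem:pos}(4), since every position maps to $H_L$. If $A$ is triangular and the objective is $\alw p$, then the start position is $H_L$, so this condition is also necessary.

From now on $A$ is not triangular. After adding unreachable states, each alone in its observation sets, we have $L=\{s_1,s_2,s_3\}$. We can number these states so that each player of $A$ is of one of four kinds:
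\begin{itemize}
\item a \emph{left} player induces the partition $\{s_1,s_2\},\{s_3\}$;
\item a \emph{right} player induces the partition $\{s_1\},\{s_2,s_3\}$;
\item an \emph{informed} player distinguishes all three states;
\item a \emph{blind} player distinguishes none of them.
\end{itemize}
We may assume that there are both left and right players, by adding players with a single action while keeping the set of initial states.

In the positions $H_I$ and in all positions reached from them, the left players share one relation and the right players share one relation. Informed players have the identity and blind players the universal relation. We consider only positions of this form. Such a position is a bipartite multigraph, with the left and right classes as vertices and the worlds as edges. Give a vertex type $0,1,2$ or $3$ according to whether its observation is $\{s_1\}$, $\{s_1,s_2\}$, $\{s_2,s_3\}$ or $\{s_3\}$. An edge with state $s_i$ joins types $i-1$ and $i$, and the homomorphisms are the type-preserving graph homomorphisms.

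\emph{Classification of positions.} For $k\ge1$ let $Z_k$ be the path with types $0(12)^k3$. Thus $Z_1=H_L$ and $Z_{k+1}\to Z_k$. Call $H$ \emph{small} if no component contains both type $0$ and type $3$. Each component of a small position is equivalent to one of the paths $01$, $12$, $23$, $012$, $123$, since it contains a copy of its own image in $Z_1$. So a small position is equivalent to a \emph{basic} one, by which we mean the disjoint union of a subset of these five paths. Every basic position maps to every $Z_k$.

If $H$ is not small, let $2k+1$ be the least distance between types $0$ and $3$. A shortest path between these types is a copy of $Z_k$. Conversely, number the vertices of $Z_k$ from $0$ to $2k+1$, and let $d(v)\le\infty$ be the distance from $v$ to type $0$. Send a vertex $v$ of type $0,1,2,3$ to
$$0,\qquad \min(d(v),2k-1),\qquad \min(d(v),2k),\qquad 2k+1$$
respectively. The values of $d$ on adjacent vertices differ by one or are both infinite, and $d\ge2k$ on the neighbours of type $3$. So this is a homomorphism, and $H$ is equivalent to $Z_k$.

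Let $\Gamma$ be the graph on the basic positions and the $Z_k$ with an edge from $P$ to $P'$ if some safe decision on $P$ has a successor equivalent to $P'$. The finitely many edges leaving a node can be computed. The start position is equivalent to $Z_1$ or to a basic position.

\emph{The objective $\alw p$.} We may assume that $Z_1$ has no safe decision. Each of the five paths has only one left vertex or only one right vertex. Hence each component of a successor of a basic position has at most one vertex of type $1$ or at most one of type $2$. Such a successor is therefore small or equivalent to $Z_1$. By Lemma~\ref{lem:pos}(1, 2), a win with perfect recall yields an infinite path in $\Gamma$ through basic positions only. The existence of such a path is decidable, and by Lemma~\ref{lem:pos}(4) it yields a win with finite memory.

\emph{The objective $p\unt q$.} By Lemma~\ref{lem:pos}(1), the rank of a node of $\Gamma$ is its distance to the empty position, and $\rk(B)\le\rk(Z_k)$ for all basic $B$ and all $k$. A shortest path from a basic position to the empty one therefore stays among the basic positions. So their ranks are computable. Moreover, $\rk(Z_1)<\infty$ if and only if all basic positions have finite rank and some basic position is reachable from $Z_1$.

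It remains to decide the last condition. Call $k$ an \emph{exit} if $Z_k$ has a safe decision with a small successor. A position that maps to a small one is small, so by Lemma~\ref{lem:pos}(1) the exits are upward closed. Write a decision on $Z_k$ as a word of length $2k+1$ over $\act^A$. Being a safe decision is a condition on single letters and on adjacent letters. The worlds of the successor are pairs of a place in the word and a state, and their adjacency is determined locally. Hence smallness of the successor is definable in monadic second-order logic on the word. The words that witness exits thus form an effectively regular language \cite{Tho97}.

If this language is empty, no basic position is reachable from $Z_1$. Otherwise we compute the least exit $k_0$. A basic position is then reachable from $Z_1$ exactly when some $Z_k$ with $k\ge k_0$ is. This is decided by exploring the edges that leave $Z_1,\dots,Z_{k_0-1}$.
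\end{proof}

\subsection{Where finite memory suffices}
\label{sec:agree}

If $n\le2$, then every coalition is a singleton or equals $\agt$. If $m\le2$, then all equivalence relations on the states are comparable. In both cases Proposition~\ref{prop:easy} shows that the semantics agree for $ATL^*$.

For $ATL$ let $m\le4$ and let $n$ be arbitrary. The objective $\nxt p$ involves only one decision, and $p\unt q$ is covered by Lemma~\ref{lem:pos}(3). For $\alw p$, either all states are live and the formula is true, or Proposition~\ref{prop:three} applies. So the semantics agree here as well.

\section{Model-checking}

Our main result is the following theorem, which is displayed in Figure~\ref{fig:results}.

\begin{mythm}
\label{thm:mc}
Let $Y\in\{F,R\}$ and consider model-checking under $\models_{iY}$ on $(n,m)$-models with any number of actions.
\begin{enumerate}
\item For $ATL$ it is undecidable if and only if $n\ge3$ and $m\ge5$, or $n\ge4$ and $m\ge4$. The formula $\coal{\{1,2\}}\alw\neg p$ is undecidable on $(3,5)$-models, and $\coal{\{1,2,3\}}\evt p$ is undecidable on $(4,4)$-models.
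\item For $ATL^*$ it is undecidable if and only if $n\ge3$ and $m\ge3$. It is undecidable on one fixed $(3,3)$-model.
\end{enumerate}
The lower bounds hold for models in which every observation set has at most two states.
\end{mythm}

\begin{figure}[ht]
\centering
\begin{tabular}{l||c|c|c||c|c}
 & \multicolumn{3}{c||}{$ATL$} & \multicolumn{2}{c}{$ATL^*$}\\
 & $m\le3$ & $m=4$ & $m\ge5$ & $m\le2$ & $m\ge3$\\ \hline
$n\le2$ & D & D & D & D & D\\
$n=3$ & D & D & U & D & U\\
$n\ge4$ & D & U & U & D & U
\end{tabular}
\caption{Decidable (D) and undecidable (U) cases, for both $\models_{iF}$ and $\models_{iR}$.}
\label{fig:results}
\end{figure}

We first collect the decidable cases. We then describe a way of computing with cycles and implement it in two games. The result for $ATL^*$ follows by a further simulation.

\subsection{Using the expressiveness results}

Proposition~\ref{prop:easy} covers $n\le2$ and $m\le2$ for both logics. For $ATL$ it remains to treat $m\le3$, and $m=4$ with $n=3$. The objective $\nxt p$ is decided by trying all first actions. If all states are live, then $\alw p$ holds and $p\unt q$ fails. Otherwise $|L|\le m-1\le3$, and Proposition~\ref{prop:three} applies unless the objective is $p\unt q$ and $A$ is triangular. That requires $m=4$ and $|A|\ge3$. For $n=3$ it means $A=\agt$, so Proposition~\ref{prop:easy} applies.

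The same argument shows that $\coal{A}\alw\neg p$ is decidable on four states for any number of players.

\subsection{Computing with a cycle}

We reduce from two-counter machines that start with empty counters and have two halting states, $\yes$ and $\no$. These simulate Turing machines \cite{Min67}. Hence the machines that halt in $\yes$ and those that halt in $\no$ form two recursively enumerable sets that no decidable set separates.

Let $N$ be a positive multiple of $6$. Partition the positive integers into \emph{classes}: the singletons $\{1\},\dots,\{N\}$ and the sets $\{x,x+N,x+2N,\dots\}$ with $N<x\le2N$.

\begin{mydef}
A \emph{program} consists of such an $N$ and a partial function $\rho$ from pairs $(x,y)$ of positive integers with $x-y\equiv3\pmod 6$ to $\{-1,0,1,\yes\}$. Both the domain and the values of $\rho$ depend only on the classes of $x$ and $y$, and $\rho(y,x)=-\rho(x,y)$, where $-\yes=\yes$.

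The \emph{run} starts in $(x_0,y_0)=(1,4)$. If $\rho(x_t,y_t)=d\in\{-1,0,1\}$, then
$$(x_{t+1},y_{t+1})=(x_t+1+3d,\;y_t+1-3d).$$
We require that $x_t\ge3$ if $d=-1$, that $y_t\ge3$ if $d=1$, and that $x_t,y_t\ge2$ if $d=0$. The run \emph{accepts} if it reaches the value $\yes$ and \emph{rejects} if it reaches a pair where $\rho$ is undefined.
\end{mydef}

A program has no control states. The next lemma keeps them in the residues of $x$ and $y$.

\begin{mylem}
\label{lem:prog}
From a two-counter machine one can compute a program that accepts exactly when the machine halts in $\yes$, and rejects exactly when it halts in $\no$.
\end{mylem}

\begin{proof}
\emph{Step 1.} We simulate the machine by a finite control with counters $(X_1,X_2)$ that start at $(1,1)$. In each step the control tests both counters for zero and then adds either $\mathsf r=(5,-1)$ or $\mathsf l=(-1,5)$. We use the prime power encoding of \cite{Min67}. Counter values $c_1,c_2$ are represented by $(6v,0)$, where $v=13^{c_1}17^{c_2}5^e$ for some $e\ge0$. The control also knows $v\bmod 221$, and hence which of $c_1,c_2$ are zero. An initial move $\mathsf r$ gives $v=1$.

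To leave the counters unchanged, increment one, or decrement a non-zero one, the control selects the appropriate pair
$$(\alpha,\beta)\in\{(1,5),\ (1,13),\ (1,17),\ (13,125),\ (17,125)\}.$$
The sequence $\mathsf l^{6\alpha}(\mathsf r\,\mathsf l^5)^{(\beta-5\alpha)/4}$ adds $(-6\alpha,6\beta)$. The control repeats it until $X_1=0$ at the end of a repetition. It then repeats $\mathsf r$ until $X_2=0$, counting these moves modulo $221$. This replaces $v$ by $5v\beta/\alpha$, and the count determines the new residue. A halting state is entered with a move $\mathsf l$. No counter ever becomes negative.

Record the last move in the control state. We may then assume that the states are $0,\dots,K-1$, that $0$ is initial, and that entering an even state adds $\mathsf r$ while entering an odd state adds $\mathsf l$. For each result $b$ of the two zero tests, let $\delta_b$ be the transition map on states.

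Every map from $\{0,\dots,K-1\}$ to itself is a composition of adjacent transpositions and of the map that sends $1$ to $0$ and fixes the rest. Padding with identities, we find an even $M\ge3K$ and factorisations
$$\delta_b=g^b_{M-1}\circ\dots\circ g^b_0\qquad\text{with }|g^b_j(q)-q|\le1\text{ for all }q.$$

\emph{Step 2.} Put $N=12M$ and use the integer coordinates $(t,z)$ given by
$$x=4+t+3z,\qquad y=1+t-3z.$$
A move $d$ leads to $(t+1,z+d)$, and exchanging $x$ and $y$ replaces $z$ by $-1-z$. For $t=0$ put $\rho(1,4)=1$ and $\rho(4,1)=-1$. For $0<t<2M$ put $\rho=0$. For $t\ge2M$ write $t=2Mi+j$ and $z=Mh+q$ with $0\le j<2M$ and $0\le q<M$.
\begin{itemize}
\item If $j<M$ and $q<K$, let $X_1=2i+3h-1$ and $X_2=2i-3h-1$, so that
\begin{equation}
\label{eq:xy}
x=4+j+3q+M(X_1+1),\qquad y=1+j-3q+M(X_2+1).
\end{equation}
If $j=0$ and $q$ is the state $\yes$, then $\rho=\yes$. If $j=0$ and $q$ is the state $\no$, then $\rho$ is undefined. Otherwise $\rho=g^b_j(q)-q$, where $b$ records which of $X_1,X_2$ are zero.
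\item If $j<M$ and $q\ge M-K$, then $(y,x)$ falls under the previous case and we put $\rho(x,y)=-\rho(y,x)$. For the remaining $q$ with $j<M$, $\rho$ is undefined.
\item If $j\ge M$, then $\rho=1$ if $j+z$ is even and $\rho=-1$ otherwise.
\end{itemize}
The symmetry condition holds in all cases. The residues of $x$ and $y$ modulo $N$ determine $j$, $q$ and the parity of $z$. Given $j$ and $q$, the zero tests compare $x$ and $y$ with numbers below $N$, by \eqref{eq:xy}. The tests $t=0$ and $t<2M$ are also determined by the classes. So $\rho$ depends only on the classes.

The run moves from $(1,4)$ to $(5,2)$ and then stays at $z=0$ until $t=2M$. At that time $q=0$ and $X_1=X_2=1$. Suppose that at a time with $j=0$ the triple $(q,X_1,X_2)$ is the current configuration of the control, and that $q$ is not halting. During the next $M$ moves, $i$, $h$ and $b$ stay fixed and $q$ becomes $q'=\delta_b(q)$. During the following $M$ moves the parity of $j+z$ stays equal to that of $q'$. So $h$ increases by one if $q'$ is even and decreases by one otherwise. As $i$ increases by one, $(X_1,X_2)$ changes by $\mathsf r$ or $\mathsf l$ respectively. Thus $2M$ moves simulate one step of the control.

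Finally, \eqref{eq:xy} and $M\ge3K$ give $x,y\ge4$ on the run whenever $t\ge2M$ and $j\le M$. During the other moves $x$ and $y$ change monotonically between such values. Hence the requirements on the run are met.
\end{proof}

We now translate a program into digraphs. Let $D(x,y)$ consist of two directed paths of lengths $x$ and $y$, called branches, that share only their first vertex (the source) and their last vertex (the sink). To \emph{turn} an arc $u\to v$ is to replace it by $v\to w\to u$ with a new vertex $w$. Turning the first or last arc of a branch of length at least two shortens that branch by one and lengthens the other by two.

Let $C$ be a class of even numbers and $C'$ a class of odd numbers. The digraph $T_{C,C'}$ is $D(\min C,\min C')$, with a directed cycle of length $N$ attached at an inner vertex of each branch whose class is infinite.

\begin{mylem}
\label{lem:hom}
Let $x$ be even and $y$ odd. There is a homomorphism $D(x,y)\to T_{C,C'}$ if and only if $x\in C$ and $y\in C'$. It is then unique, and it sends the two branches through the two corresponding branches from source to sink.
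\end{mylem}

\begin{proof}
A homomorphism is a pair of directed walks of lengths $x$ and $y$ with the same ends. Unless these ends are the source and the sink, all directed walks between them have the same length modulo $N$, and hence the same parity. From source to sink there is exactly one walk of each length in $C\cup C'$, and there are no others.
\end{proof}

Let $T$ be the disjoint union of those $T_{C,C'}$ for which $\rho$ is defined on $C\times C'$. A component with value $\yes$ is \emph{accepting}. In the other components we \emph{mark} arcs as follows:
\begin{itemize}
\item for value $-1$, the first and last arc of the $C$-branch;
\item for value $1$, the first and last arc of the $C'$-branch;
\item for value $0$, the first arc of the $C$-branch and the last arc of the $C'$-branch.
\end{itemize}
Write $D_t=D(x_t,y_t)$. Lemma~\ref{lem:hom}, the symmetry of $\rho$ and the requirements on the run give the following property.
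\begin{quote}
$(*)$ If the run rejects at time $t$, then $D_t$ has no homomorphism to $T$. Otherwise it has exactly one. Its image lies in an accepting component exactly when the run accepts at time $t$. If the run continues, then two vertex-disjoint arcs of $D_t$ are sent to marked arcs, and turning them yields $D_{t+1}$.
\end{quote}

\subsection{Templates}

Both of our $ATL$ games are obtained in the same way. Fix the states, the live set $L$ and the observation sets of a coalition $A$. A \emph{template} is a position $\Theta$ in which any two worlds are separated by some $\approx_a$, together with non-empty sets of states $\out(\theta)$ for $\theta\in\Theta$ and a non-empty default set $\Delta$.

In the associated model the actions of $a\in A$ are the $\approx_a$-classes of $\Theta$, and they are legal everywhere. Suppose that in a live state $s$ the coalition plays the classes of a world $\theta$ with $\st(\theta)=s$. Then the set of possible successors is $\out(\theta)$. For any other tuple it is $\Delta$. One further player, who distinguishes all states, chooses the successor by naming a state. If he names a state outside the set, a fixed member of the set is used. States outside $L$ are sinks.

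Each homomorphism $h:H\to\Theta$ induces a decision on $H$, namely playing the classes of $h(w)$ at $w$. The possible successors of $w$ are then $\out(h(w))$. Conversely, a decision that incurs the default at no world is induced in this way. Indeed, it names a world $h(w)$ with state $\st(w)$ at each $w$, and $w\approx_a w'$ forces $h(w)\approx_a h(w')$.

\subsection{Undecidability with three players and five states}

The live states are $s_0,s_1,s_2,s_3$, with indices modulo $4$. The fifth state $\bot$ is the only one satisfying $p$, and all players recognise it. Let $O_i=\{s_{i-1},s_i\}$. Player $1$ has the observation sets $O_0,O_2$ and player $2$ has $O_1,O_3$. The default is $\Delta=\{\bot\}$, so the safe decisions will be exactly those induced by homomorphisms.

We draw a position as a digraph. The vertices are the classes of the two players, and a class with observation $O_i$ gets label $i$. A world with state $s_i$ is an arc from its class with label $i$ to its class with label $i+1$. Homomorphisms of positions are label-preserving digraph homomorphisms. A path is described by its sequence of labels, which determines the directions of its arcs. The start position for $s_0$ is the path $P_0=3012$.

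Let $H$ and $H'$ be positions without parallel arcs. A \emph{splitting} of $H$ into $H'$ is a map $\chi$ from the vertices of $H'$ to those of $H$ such that
\begin{itemize}
\item $\chi$ preserves the parity of labels and is injective on the vertices of each label;
\item ignoring directions, $\chi$ maps arcs to arcs, and every arc of $H$ is the image of some arc.
\end{itemize}
Let $\out(e)$ be the set of states of the arcs of $H'$ that are mapped to $e$. With these successor sets, the successor of $H$ is isomorphic to $H'$. The vertex $v$ of $H'$ corresponds to the class obtained when $\chi(v)$ is followed by the observation that labels $v$.

For a digraph $G$, let $W(G)$ be obtained by replacing each arc by a path with labels $012323010$, that is, by a copy of
$$u_0\to u_1\to u_2\to u_3\leftarrow u_4\to u_5\to u_6\to u_7\leftarrow u_8,$$
with $u_0$ the tail and $u_8$ the head of the arc. Such replacements are a standard tool for graph homomorphisms \cite{HN04}. The vertices of $G$ have no incoming arcs in $W(G)$. So the only directed paths with three arcs are the copies of $u_0u_1u_2u_3$ and $u_4u_5u_6u_7$, with labels $0123$ and $2301$.

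\begin{mylem}
\label{lem:w}
For $x+y$ odd, the homomorphisms $W(D(x,y))\to W(T_{C,C'})$ are exactly those induced by homomorphisms $D(x,y)\to T_{C,C'}$.
\end{mylem}

\begin{proof}
A homomorphism sends $u_0,\dots,u_3$ and $u_4,\dots,u_7$ of a copy to the corresponding vertices of two copies. These two copies coincide because $u_3$ and $u_4$ are adjacent. The vertex $u_8$ is then sent to $u_8$ or $u_6$ of that copy. If it is $u_0$ of another copy, it must be sent to $u_8$. The only remaining vertex is the sink of $D(x,y)$. If the sink were sent to $u_6$, both last arcs would be sent to the same arc. Moving the sink to the head of that arc would give a homomorphism $D(x,y)\to T_{C,C'}$ that contradicts Lemma~\ref{lem:hom}.
\end{proof}

The template is
$$\Theta=P_0\sqcup P_1\sqcup P_2\sqcup P_3\sqcup P_4\sqcup W(T),$$
where $P_4=W(D(2,1))$ and $P_1,P_2,P_3$ are the paths in Figure~\ref{fig:split}. For $i\le3$, the successor sets on $P_i$ are given by the splitting into $P_{i+1}$ shown there.

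\begin{figure}[ht]
\centering
\begin{tabular}{l|l|l}
Position & Labels & Images in the previous position\\ \hline
$P_0$ & $3012$ & \\
$P_1$ & $012301$ & $1,0,1,2,3,2$\\
$P_2$ & $12301012$ & $5,4,5,4,3,2,1,0$\\
$P_3$ & $0123230101230$ & $1,0,1,2,3,4,3,4,5,6,5,6,7$\\
$P_4$, long branch & $01232301012323010$ & $2,1,0,1,2,3,4,5,6,7,8,9,10,11,12,11,10$\\
$P_4$, short branch & $012323010$ & $2,3,4,5,6,7,8,9,10$
\end{tabular}
\caption{The first four splittings. Vertices of a path are numbered from $0$.}
\label{fig:split}
\end{figure}

On $P_4$ and $W(T)$ we define the successor sets copy by copy. A copy $u_0\dots u_8$ can be split into the path $01232301012323010$, which consists of two consecutive copies, in either of two ways:
\begin{align*}
\text{forwards:}&\quad 0,1,0,1,2,3,2,3,4,5,4,5,6,7,6,7,8,\\
\text{backwards:}&\quad 8,7,8,7,6,5,6,5,4,3,4,3,2,1,2,1,0.
\end{align*}
We split the two copies in the long branch of $P_4$ forwards, and the copies of marked arcs of $T$ backwards. In all other copies each world keeps its state.

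In both splittings the ends of the new path are the label $0$ successors of $u_0$ and $u_8$. Apart from these, the forward splitting uses the label $2$ successor of $u_0$, and the backward splitting uses that of $u_8$. Hence splitting arcs with distinct tails forwards subdivides them, and splitting vertex-disjoint arcs backwards turns them. In particular, the successor of $P_4$ is $W(D(4,1))=W(D_0)$. Put $P_{5+t}=W(D_t)$ and call the resulting model $\mathcal M_\rho$.

\begin{myprop}
\label{prop:five}
$\mathcal M_\rho,s_0\models_{iR}\coal{\{1,2\}}\alw\neg p$ if and only if $\rho$ does not reject. If $\rho$ accepts, then the formula also holds under $\models_{iF}$.
\end{myprop}

\begin{proof}
We determine all homomorphisms from each $P_i$ to $\Theta$. As $P_i$ is connected, its image lies in one component.

Let $i\le3$. The paths $P_0,P_1,P_2,P_3$ contain directed paths labelled $3012$, $012301$, $12301$ and $1230$ respectively. Each of these is absent from the later $P_j$ and from $W(T)$. So $P_i$ does not map to a later component of $\Theta$.

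Give the vertices of an oriented path heights that increase by one along each arc. Homomorphisms between such paths preserve differences of heights. In each of $P_0,\dots,P_3$ the first vertex is the only lowest one and the last vertex is the only highest one. The differences between them are $3,5,5,8$. This excludes homomorphisms to earlier components, except possibly $P_2\to P_1$. That map would send the first vertex to the first vertex, but their labels differ. For the same reason an endomorphism of $P_i$ fixes both ends, and so it is the identity.

For $i\ge4$, $P_i$ is a cycle with different numbers of forward and backward arcs, so it maps to no path. Note that $D(2,1)=T_{\{2\},\{1\}}$ and that $\rho(2,1)$ is undefined. By Lemmas~\ref{lem:hom} and~\ref{lem:w}, the identity is the only homomorphism from $P_4$ to $\Theta$, and the homomorphisms from $P_{5+t}$ are those induced by homomorphisms $D_t\to T$.

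By $(*)$, each $P_i$ therefore has at most one safe decision. It leads to $P_{i+1}$ until the run stops. If the run rejects, the last position has no safe decision. If it accepts, the last position has a safe decision that reproduces it. The claims follow from Lemma~\ref{lem:pos}(2, 4).
\end{proof}

Under either semantics the formula is thus true for machines that halt in $\yes$ and false for machines that halt in $\no$. No decidable set separates these, so it is undecidable on $(3,5)$-models.

\subsection{Undecidability with four players and four states}

The live states are $e_1,e_2,e_3$, with indices modulo $3$. The fourth state $g$ is the only one satisfying $p$, and all players recognise it. Player $i\in\{1,2,3\}$ has the observation sets $\{e_i\}$ and $\{e_{i+1},e_{i+2}\}$. The objective is $\evt p$, and the start position for $e_1$ is $P_0=H_L$. There is no state left to punish a wrong move. We use the default $\Delta=L$ instead, which will send the coalition back to the start.

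Let $G$ be a digraph whose vertices are coloured modulo $3$ so that the colour increases by one along each arc. It defines a position $\widehat G$ whose worlds are the arcs. An arc has state $e_k$, where $k$ is the colour that occurs at neither of its ends. Two distinct arcs are related by $\approx_i$ if they share a vertex of colour $i$. Homomorphisms between such positions are the colour-preserving digraph homomorphisms. The position $P_0$ arises from a directed triangle. Each component of $T$ has three colourings, because $3$ divides $N$ and the difference of the branch lengths. Let $\widehat T$ be the disjoint union of all the resulting positions.

Let $P_1$ have worlds $w_1,w_2,w_3,w_4$ with states $e_3,e_1,e_2,e_3$, related only by
$$w_1\approx_2 w_2\approx_3 w_3\approx_1 w_4\approx_3 w_1 .$$
Without the last link it is a directed path with four arcs. The template is $\Theta=P_0\sqcup P_1\sqcup\widehat T$, with the following successor sets.
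\begin{itemize}
\item On $P_0$ we put $\out(e_1)=\{e_2,e_3\}$, $\out(e_2)=\{e_1,e_3\}$ and $\out(e_3)=\{g\}$. The successor is $P_1$, with $w_1,\dots,w_4$ equal to $(e_2,e_3)$, $(e_2,e_1)$, $(e_1,e_2)$, $(e_1,e_3)$.

\item On $P_1$ we put $\out(w_1)=\out(w_2)=\{e_1\}$, $\out(w_3)=\{e_2\}$ and $\out(w_4)=\{e_1,e_3\}$. The only links in the successor are
$$(w_2,e_1)\approx_3(w_3,e_2)\approx_1(w_4,e_3)\approx_2(w_4,e_1)\approx_3(w_1,e_1)\approx_2(w_2,e_1).$$
This is a colouring of $D(4,1)=D_0$, with $(w_1,e_1)$ as its short branch.

\item On $\widehat T$, the arcs of accepting components have $\out=\{g\}$. A marked arc with state $e_k$ has $\out=\{e_{k+1},e_{k+2}\}$. Every other arc keeps its state.
\end{itemize}

Consider an arc $u\to v$ with state $e_k$, so that $u$ has colour $k+1$ and $v$ has colour $k+2$. Its successors with states $e_{k+1}$ and $e_{k+2}$ are arcs $v\to w$ and $w\to u$, where $w$ is a class of player $k$ that contains only these two worlds. The first of them could have a further link for player $k+1$ only with a successor, in state $e_{k+1}$, of another arc at $u$. No such successor exists if the other arcs at $u$ keep their states. The same holds for the second one at $v$. So the rule for marked arcs turns them, provided that they are vertex-disjoint. Let $P_{2+t}=\widehat{D_t}$, with the colouring inherited from the previous step.

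\begin{myprop}
\label{prop:four}
Under either semantics, $\coal{\{1,2,3\}}\evt p$ holds in $e_1$ if and only if $\rho$ accepts.
\end{myprop}

\begin{proof}
If $\rho$ accepts, then by $(*)$ the coalition can pass through $P_0,P_1,P_2,\dots$ to the empty position, and Lemma~\ref{lem:pos}(3) applies. Suppose that $\rho$ does not accept. We claim that for every decision $f$ on any $P_i$ there is a $j$ with $P_j\to P_if$.

If $f$ incurs the default at some world, then the three successors of that world form a copy of $P_0$. Otherwise $f$ is induced by a homomorphism $h$ into one component of $\Theta$.

Suppose that $h$ maps into $P_0$. Each $P_i$ has two worlds with states $e_1$ and $e_2$ that are related by $\approx_3$. For $i\ge2$ this holds because some branch has length at least four, and so has an inner vertex of colour $3$. The successors of these two worlds form a copy of $P_1$.

Suppose that $h$ maps into $P_1$. Then $i\ne0$, since no world of $P_1$ with state $e_3$ is linked to both $w_2$ and $w_3$. Also $i<2$. Indeed, $\widehat{D_t}$ has no $\approx_3$-link between distinct worlds with state $e_3$, so $h$ would map $D_t$ into a directed path, which forces $x_t=y_t$. Hence $i=1$. The states fix $w_2$ and $w_3$, and the links then fix $w_1$ and $w_4$. So $h$ is the identity and the successor is $P_2$.

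Suppose that $h$ maps into $\widehat T$. A homomorphism from $P_1$ would identify $w_1$ with $w_4$. So for $i\le1$ the image would be a directed triangle, and $T$ has none. For $i\ge2$ the successor is $P_{i+1}$ by $(*)$. This proves the claim.

If $\rk(P_0)$ were finite, choose a $P_i$ of least rank. It is non-empty, so some decision $f$ has $\rk(P_if)<\rk(P_i)$. By the claim and Lemma~\ref{lem:pos}(1), some $P_j$ has smaller rank than $P_i$, a contradiction.
\end{proof}

Together with Lemma~\ref{lem:prog}, this gives undecidability on $(4,4)$-models.

\subsection{Undecidability of $ATL^*$ with three states}

Let $\mathcal N$ have the states $o,c_1,c_2$, each labelled by its own proposition. Player $i\in\{1,2\}$ has the observation sets $\{c_i\}$ and $\{o,c_{3-i}\}$, and player $3$ distinguishes all states. In $o$, player $3$ chooses the next state. In $c_i$, player $i$ chooses between staying and returning to $o$. We think of a move from $o$ to $c_i$ as a \emph{call}, which player $i$ answers by the length of his stay.

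Moving a game into the specification and spreading signals over time are familiar devices in distributed synthesis \cite{PR90,EF17}. We check that three states suffice for them.

\begin{myprop}
\label{prop:star}
From $\rho$ one can compute an $LTL$ formula $\psi$ such that, for $Y\in\{F,R\}$,
$$\mathcal N,o\models_{iY}\coal{\{1,2\}}\psi\quad\text{if and only if}\quad\mathcal M_\rho,s_0\models_{iY}\coal{\{1,2\}}\alw\neg p .$$
\end{myprop}

\begin{proof}
Number the actions of players $1$ and $2$ in $\mathcal M_\rho$ by $1,\dots,k$, with repetitions if necessary. A live state $s$ is determined by two bits $b_1(s),b_2(s)$ that name its observation sets. Put $v_i(b,\alpha)=o^b c_i^{\alpha}o^{k+2-b-\alpha}$. A \emph{block} for the state $s$ and the actions $(\alpha_1,\alpha_2)$ is a word
$$o^{k+3}\;v_1(0,\alpha_0)\;v_1(b_1(s),\alpha_1)\;v_2(b_2(s),\alpha_2)\qquad(1\le\alpha_0\le k).$$
Every block has length $\lambda=4k+9$ and determines $s,\alpha_1,\alpha_2$. In a concatenation of blocks, the factor $o^{k+3}c_1$ occurs exactly at the beginnings of blocks.

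A block is \emph{initial} if $s\in I_{\{1,2\}}(s_0)$ and \emph{fatal} if $\bot\in\post(s,(\alpha_1,\alpha_2))$. Another block \emph{follows} it if its state lies in $\post(s,(\alpha_1,\alpha_2))$. A \emph{losing word} is a concatenation $E_0\cdots E_r$ of blocks where $E_0$ is initial, each $E_{t+1}$ follows $E_t$, and $E_r$ is fatal.

For a finite word $u$, let $\langle u\rangle$ be the $LTL$ formula saying that the path begins with $u$. Let $\mathit{init}$ and $\mathit{fatal}$ be the disjunctions of $\langle E\rangle$ over the initial and the fatal blocks. Let $\mathit{step}$ be the disjunction of $\langle EE'\rangle$ over all pairs where $E'$ follows $E$. Define
\begin{align*}
\mathit{lose}&=\mathit{init}\wedge\big((\langle o^{k+3}c_1\rangle\to\mathit{step})\unt\mathit{fatal}\big),\\
\psi&=\alw\neg\langle c_1^{k+1}\rangle\wedge\alw\neg\langle c_2^{k+1}\rangle\wedge\neg\mathit{lose}.
\end{align*}
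A path that begins with a losing word satisfies $\mathit{lose}$. Conversely, suppose that $\mathit{lose}$ holds and that the until is fulfilled at time $\ell$. Put $r=\lceil\ell/\lambda\rceil$. By induction, the path begins with an initial block and $r$ further blocks, each following the previous one. The factor $o^{k+3}c_1$ occurs at time $\ell\le r\lambda$, so $\ell=r\lambda$. Hence these blocks form a losing word.

Let $(\sigma_1,\sigma_2)$ be winning in $\mathcal M_\rho$. In $\mathcal N$, player $i$ counts rounds modulo $\lambda$. When he is called at one of the two times at which the stay in $v_i(b_i(s),\alpha_i)$ can begin, he reads the bit from the time. He passes the corresponding observation to $\sigma_i$ and stays for as many rounds as the number of the resulting action. On all other visits to $c_i$ he stays for one round. No stay exceeds $k$ rounds. A losing word at the start of an outcome would describe an outcome of $(\sigma_1,\sigma_2)$ that reaches $\bot$. So $\psi$ is enforced.

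Conversely, let $(\tau_1,\tau_2)$ enforce $\psi$. What player $i$ observes during a block depends only on his own bit and the lengths of his own stays. In $\mathcal M_\rho$ he can therefore respond to each observation by running $\tau_i$ through one more block with the corresponding bit, and playing the resulting $\alpha_i$. All simulated stays last at most $k$ rounds, since player $3$ can make the same calls in $\mathcal N$. An outcome that reaches $\bot$ would give an outcome of $(\tau_1,\tau_2)$ from $o$ that begins with a losing word. So $\alw\neg p$ is enforced.

Both translations preserve finite memory.
\end{proof}

All observation sets in our three constructions have at most two states. The proof of Theorem~\ref{thm:mc} is complete.

\subsection{Infinite memory is needed}
\label{sec:inf}

Whether a given finite-memory profile enforces an $LTL$ formula can be decided on the product of the model with the transducers \cite{Ves13}. So the programs with $\mathcal M_\rho,s_0\models_{iF}\coal{\{1,2\}}\alw\neg p$ are recursively enumerable. Suppose that the two semantics agreed on all $\mathcal M_\rho$. By Lemma~\ref{lem:prog} and Proposition~\ref{prop:five}, the two-counter machines that do not halt in $\no$ would then be recursively enumerable, which is false. Hence the semantics differ for $ATL$ on some $(3,5)$-model. By Proposition~\ref{prop:star} they differ for $ATL^*$ on $\mathcal N$. With Section~\ref{sec:agree}, this proves Theorem~\ref{thm:exp}.

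\section{Concluding Remarks}

We have determined the numbers of players and states at which model-checking $ATL$ and $ATL^*$ becomes undecidable, for finite memory and for perfect recall. The three-player result of \cite{Ves13} already holds with five states and observation sets of size two. Neither number can be lowered for three-player $ATL$, since observation sets of size one mean complete information. The borders for decidability and for the need of infinite memory are not the same. With four states and four players, finite memory always suffices for $ATL$, and yet model-checking is undecidable.

The $ATL$ lower bounds need an unbounded number of actions. If players, states and actions are all bounded, there are only finitely many structures, and each $ATL$ operator is given by a finite table. Our proofs also use the subjective semantics to determine the start position, and we make no claim about the thresholds when only outcomes from the actual state are considered.

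\end{document}
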